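# KERNEL ESTIMATOR OF A QUANTILE THAT NEED NOT BE UNIQUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong consistency theorem for the kernel estimator of a quantile is extended to quantiles which are not unique. Kernels are positive and symmetric. If the tail of the kernel is regularly varying with a negative exponent, or rapidly varying, and the smoothing parameter tends to zero slowly enough, then the estimator based on an empirically ergodic sample converges almost surely to an explicit quantile. For independent samples and nonrandom smoothing parameters with $h_m\to0$ and $h_{m+1}/h_m\to1$, conditions on the kernel and on $h_m$ are found which are necessary and sufficient for convergence under every distribution. For orders other than $1/2$, necessity is proved for kernels with some finite moment. Finally, a data-based algorithm is given which, for independent samples, always converges to the midpoint of the quantile interval, and which has the usual normal limit when the distribution function has a positive derivative at the quantile.

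## 1. Introduction

The quantiles of order $r$ of a distribution form a closed interval $[a,b]$. Every gap in the support makes this interval nondegenerate for some $r$. This happens, for example, for integer-valued data and for mixtures of separated populations.

The kernel estimator of a quantile, obtained by inverting a smoothed empirical distribution function, goes back to Nadaraya [12]. Kulczycki and Dawidowicz [10, Theorem 2] proved that it is strongly consistent for empirically ergodic samples, provided that the smoothing parameter tends to zero and $a=b$. Necessary and sufficient conditions for its asymptotic normality in the regular case are given in [13]. For the underlying estimator of the distribution function, limit theorems uniform in the smoothing parameter can be found in [2, 11]. When $a<b$, consistency of the latter estimator confines the limit points of the quantile estimator to $[a,b]$, but does not decide whether it converges.

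For $a<b$ the sample quantile oscillates between $a$ and $b$; see Feldman and Tucker [3] and also [7]. Consistent estimators of the endpoints were constructed in [3] and, for data with errors, by Hansmann and Kohler [5]. The idea that a vanishing perturbation can select one of many quantiles appears in Jackson [8] and in Aronow and Lee [1], where the sample is fixed and the exponent of the loss function tends to one.

Here it will be determined when kernel smoothing itself removes the oscillation, and which quantile it selects. Theorem 1 removes the uniqueness assumption from the theorem of [10], under conditions on the tail of the kernel and on the smoothing parameter. Theorem 2, the main result, concerns independent samples. Under the side assumptions named in the abstract, it characterizes the kernels and nonrandom smoothing parameters for which the estimator converges under every distribution, both in probability and almost surely. In particular, regular or rapid variation of the tail is a conclusion there, and not a hypothesis. Theorem 3 describes the path of the estimator for rapidly varying tails. For independent samples, the logistic kernel recommended in [10] and nonrandom $h_m\to0$, it gives the exact criterion $\liminf h_m\log m\ge b-a$ for almost sure convergence. Section 3 turns this criterion into an algorithm. To the author's knowledge, these results for $a<b$ are new.

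The Hewitt–Savage zero-one law, Lévy's conditional Borel–Cantelli lemma and Donsker's theorem are used in their standard forms [9].

## 2. Kernel estimators

### 2.1. The kernel and its tail

Throughout, $K$ is a measurable function such that

$$K(x)=K(-x)>0,\qquad \int_{\mathbb R}K(x)\,dx=1. \tag{1}$$

Put

$$I(x)=\int_{-\infty}^xK(y)\,dy,\qquad T(x)=1-I(x)=I(-x). \tag{2}$$

The function $T$ is continuous and strictly decreasing. The kernel is said to *have the tail index* $\alpha\in(0,\infty]$ if

$$\lim_{t\to\infty}\frac{T(\lambda t)}{T(t)}=\lambda^{-\alpha}\quad\text{for every }\lambda>1, \tag{3}$$

where $\lambda^{-\infty}=0$. The value $\alpha=0$ is excluded. Student's kernel with $\nu$ degrees of freedom has index $\nu$. The index is infinite for the normal kernel and for the logistic kernel

$$K(x)=\frac{e^{-x}}{(1+e^{-x})^2},\qquad T(x)=\frac1{1+e^x}. \tag{4}$$

For an arbitrary kernel and $\lambda>1$, let $g_*(\lambda)$ and $g^*(\lambda)$ be the lower and upper limits of the quotient in (3). Both functions are nonincreasing, with values in $[0,1]$. The next lemma uses standard arguments of Karamata's theory; compare [4, Section VIII.8].

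**Lemma 1.** (a) *If $t_m\to\infty$, $t_{m+1}/t_m\to1$ and $1<\lambda_1<\lambda<\lambda_2$, then*

$$\liminf_{m\to\infty}\frac{T(\lambda t_m)}{T(t_m)}\le g_*(\lambda_1),\qquad \limsup_{m\to\infty}\frac{T(\lambda t_m)}{T(t_m)}\ge g^*(\lambda_2).$$

(b) *If $g^*\not\equiv1$, then $g^*(\lambda)\to0$ as $\lambda\to\infty$. If, in addition, $g^*(\lambda_2)\le g_*(\lambda_1)$ whenever $1<\lambda_1<\lambda_2$, then $K$ has a tail index.*

*Proof.* (a) Let $m=m(t)$ be the largest index with $t_m\le t$. Then $m(t)\to\infty$, and for large $t$ monotonicity gives

$$\frac{T(\lambda_1t)}{T(t)}\ge\frac{T(\lambda t_m)}{T(t_m)},\qquad \frac{T(\lambda_2t)}{T(t)}\le\frac{T(\lambda t_{m+1})}{T(t_{m+1})}.$$

Both claims follow.

(b) One has $g^*(\lambda^n)\le g^*(\lambda)^n$, which proves the first claim, and $g_*(\lambda^n)\ge g_*(\lambda)^n$. Under the additional assumption, $g_*$ and $g^*$ have a common value $g$ at every continuity point of $g^*$. If $\lambda,\nu$ are such points and $\lambda^n<\nu^l$, then $g(\nu)^l\le g(\lambda)^n$. Let $n/l$ increase to $\log\nu/\log\lambda$, and then exchange $\lambda$ and $\nu$. This shows that $-\log g(\lambda)/\log\lambda$ takes one value $\alpha\in[0,\infty]$ at all continuity points. The first claim gives $\alpha>0$. Since these points are dense, monotonicity yields (3). ∎

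### 2.2. Kernel estimator of distribution function

Let $X_1,X_2,\dots$ be real random variables. Denote by $\mu_m$ the empirical distribution of the first $m$ of them, and by $F_m$ its distribution function. Following [10], the sequence is called *empirically ergodic with the limit* $\mu$ if $F_m(x)\to F(x)$ almost surely at each continuity point of the distribution function $F$ of $\mu$. Equivalently, $\mu_m\to\mu$ weakly with probability 1.

Unless stated otherwise, the smoothing parameters $h_m$ are positive random variables which may depend on the sample in any way. The standing assumption is that, with probability 1,

$$\mu_m\to\mu\ \text{ weakly},\qquad h_m\to0. \tag{5}$$

The kernel estimator of $F$ is

$$\hat F_m(x)=\frac1m\sum_{i=1}^mI\Big(\frac{x-X_i}{h_m}\Big)=\int_{\mathbb R}F_m(x-h_mz)K(z)\,dz. \tag{6}$$

On every realization satisfying (5), dominated convergence in (6) gives, as in [10, Theorem 1],

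$$\hat F_m(x)\to F(x)\quad\text{at all continuity points of }F. \tag{7}$$

More precise information is needed where $F$ is flat. Fix $r\in(0,1)$ and put

$$a=\inf\{x:F(x)\ge r\},\qquad b=\inf\{x:F(x)>r\},\qquad d=\frac{b-a}2. \tag{8}$$

For the rest of this subsection let $a<b$, so that $F=r$ on $[a,b)$. For $a<a'<x<b'<b$, splitting the sum in (6) at $a'$ and $b'$ gives

$$\hat F_m(x)-r=R_m(x)-L_m(x)+D_m(x), \tag{9}$$

where

$$L_m(x)=\int_{(-\infty,a']}T\Big(\frac{x-y}{h_m}\Big)d\mu_m(y),\qquad R_m(x)=\int_{(b',\infty)}T\Big(\frac{y-x}{h_m}\Big)d\mu_m(y), \tag{10}$$

$$F_m(a')-r\le D_m(x)\le F_m(b')-r. \tag{11}$$

The sample is said to *avoid the gap* if almost surely no $X_i$ belongs to $(a,b)$. This holds whenever each $X_i$ has distribution $\mu$. The terms in (9) then do not depend on $a',b'$, and

$$D_m(x)=\Delta_m:=F_m(a)-r,\qquad L_m(x)\le T\Big(\frac{x-a}{h_m}\Big),\qquad R_m(x)\le T\Big(\frac{b-x}{h_m}\Big). \tag{12}$$

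For $0<\alpha<\infty$ define on $(a,b)$ the continuous, strictly increasing function

$$\Psi_\alpha(x)=\int_{[b,\infty)}(y-x)^{-\alpha}d\mu(y)-\int_{(-\infty,a]}(x-y)^{-\alpha}d\mu(y). \tag{13}$$

**Lemma 2.** *Let $K$ have the tail index $\alpha$, and let $a<a'<x<b'<b$. On every realization satisfying (5):*

(a) *if $\alpha<\infty$, then $(R_m(x)-L_m(x))/T(1/h_m)\to\Psi_\alpha(x)$;*

(b) *if $\alpha=\infty$, then $T(s/h_m)=o(L_m(x))$ for every $s>x-a$, and $T(s/h_m)=o(R_m(x))$ for every $s>b-x$.*

*Proof.* (a) The positive decreasing functions $s\mapsto T(s/h_m)/T(1/h_m)$ converge to $s^{-\alpha}$ on $(0,\infty)$. The limit is continuous and vanishes at infinity, so the convergence is uniform on $[s_0,\infty)$ for each $s_0>0$. After division by $T(1/h_m)$, the integrands in (10) may therefore be replaced by $|x-y|^{-\alpha}$ with error $o(1)$. Weak convergence now applies, because $\mu((a,b))=0$.

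(b) Choose $\eta>0$ with $x-a+\eta<s$. Then

$$L_m(x)\ge\mu_m((a-\eta,a'))\,T\Big(\frac{x-a+\eta}{h_m}\Big).$$

The lower limit of the first factor is at least $r-F(a-\eta)>0$, so (3) gives the claim. For $R_m$ use $\mu((b',b+\eta))>0$ in the same way. ∎

### 2.3. Kernel estimator of quantile

The kernel estimator $\hat q_m$ of the quantile of order $r$ is the unique solution of

$$\hat F_m(\hat q_m)=r. \tag{14}$$

Its limit will be the quantile $q_\alpha\in[a,b]$ defined as follows.

- If $a=b$ or $\alpha=\infty$, then $q_\alpha=(a+b)/2$.
- Otherwise $q_\alpha$ is the zero of $\Psi_\alpha$. If there is no zero, then $q_\alpha=a$ when $\Psi_\alpha>0$, and $q_\alpha=b$ when $\Psi_\alpha<0$.

For example, if $\mu=r\delta_0+(1-r)\delta_1$, where $\delta_y$ is the unit mass at $y$, then $q_\alpha=r^{1/\alpha}/(r^{1/\alpha}+(1-r)^{1/\alpha})$.

**Theorem 1.** *Let $\{X_i\}$ be empirically ergodic with the limit $\mu$, and let $h_m\to0$ almost surely.*

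(a) *With probability 1, $a\le\liminf\hat q_m\le\limsup\hat q_m\le b$.*

*Suppose further that $a<b$ and that $K$ has the tail index $\alpha$.*

(b) *If*

$$\frac{F_m(y)-r}{T(c/h_m)}\to0\quad\text{almost surely, for all }y\in(a,b),\ c\in(0,d), \tag{15}$$

*then $\hat q_m\to q_\alpha$ almost surely.*

(c) *If the sample avoids the gap and $a<q_\alpha<b$, then (15) is also necessary for this convergence.*

(d) *There is a nonrandom sequence $h_m^*\to0$, depending on $K$, $r$ and the law of $\{X_i\}$, such that (15) holds whenever $h_m\ge h_m^*$ for all large $m$.*

Part (a) with $a=b$ is the theorem of [10], and its proof does not use the symmetry of $K$. The new assertions are (b)–(d).

*Proof.* (a) Apply (7) at continuity points $x<a$, where $F(x)<r$, and $x>b$, where $F(x)>r$.

(b) It suffices to show, for fixed $x\in(a,b)$ different from $q_\alpha$, that almost surely $\hat F_m(x)-r$ eventually has the sign of $x-q_\alpha$. Taking rational $x$ and using (a) then proves the claim.

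If $\alpha<\infty$, then (3), (11) and (15) give $D_m(x)=o(T(1/h_m))$. By Lemma 2(a),

$$\frac{\hat F_m(x)-r}{T(1/h_m)}\to\Psi_\alpha(x),$$

and this limit has the required sign.

If $\alpha=\infty$ and $x<q_\infty$, choose $c\in(x-a,d)$ and $b'\in(x+c,b)$. Then $R_m(x)\le T(c/h_m)$ and $D_m(x)=o(T(c/h_m))$. By Lemma 2(b) both terms are $o(L_m(x))$, so (9) is eventually negative. The case $x>q_\infty$ is symmetric.

(c) For $a<x<q_\alpha<x'<b$ one eventually has $\hat F_m(x)<r<\hat F_m(x')$. If $\alpha<\infty$, it follows from (9), (12) and Lemma 2(a) that

$$-\Psi_\alpha(x')\le\liminf\frac{\Delta_m}{T(1/h_m)}\le\limsup\frac{\Delta_m}{T(1/h_m)}\le-\Psi_\alpha(x).$$

Letting $x,x'\to q_\alpha$ and using (3) gives (15). If $\alpha=\infty$, take $x=a+s$ and $x'=b-s$ with $c<s<d$. Then (9) and (12) give, eventually, $|\Delta_m|\le T(s/h_m)=o(T(c/h_m))$.

(d) Enumerate the rationals of $(a,b)$ as $y_1,y_2,\dots$ The variables $Y_m=\sum_j2^{-j}|F_m(y_j)-r|$ tend to zero almost surely. Choose $n_3<n_4<\dots$ so that

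$$P\Big(\sup_{m\ge n_k}Y_m>k^{-2}\Big)\le2^{-k},$$

and put $h_m^*=d/T^{-1}(1/k)$ for $n_k\le m<n_{k+1}$. For these $m$, the inequality $h_m\ge h_m^*$ implies $T(c/h_m)\ge1/k$. The Borel–Cantelli lemma gives (15) for rational $y$, and the monotonicity of $F_m$ extends it to all $y\in(a,b)$. ∎

### 2.4. Convergence under every distribution

In this subsection the $X_i$ are independent with distribution $\mu$, and $h_m$ is nonrandom. Put $w=\min\{r,1-r\}$. If $a<b$, then $m\Delta_m$ is a sum of centred Bernoulli variables. The following criterion, of the type of Prokhorov's strong law, is proved here because its norming sequence need not be monotone.

**Lemma 3.** *Let $S_m$ be the number of successes in the first $m$ of a sequence of independent trials with success probability $r$, minus $mr$. Let $0<\tau_m\to0$ and $v_k=2^k\min\{\tau_m^2:2^k\le m<2^{k+1}\}$. Then $S_m/(m\tau_m)\to0$ almost surely if and only if $\sum_ke^{-\varepsilon v_k}<\infty$ for every $\varepsilon>0$.*

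*Proof.* Hoeffding's maximal inequality [6] states that $P(\max_{m\le n}|S_m|\ge x)\le2e^{-2x^2/n}$. Hence the probability that $|S_m|\ge\eta m\tau_m$ for some $m\in[2^k,2^{k+1})$ is at most $2e^{-\eta^2v_k}$. Sufficiency follows from the Borel–Cantelli lemma.

For the converse, note that the probabilities $P(\pm S_l\ge w\sqrt l)$ are positive for all $l\ge1$ and have positive limits. They are therefore at least $e^{-C}$ for some $C>0$. Dividing $n$ trials into $j$ blocks, each of length at least $n/(2j)$, one obtains for either sign

$$P\big(\pm S_n\ge w\sqrt{nj/2}\big)\ge e^{-Cj},\qquad1\le j\le n.$$

Suppose that $\sum_ke^{-\varepsilon v_k}=\infty$. Let $m_k$ attain the minimum defining $v_k$. Take $n=m_k-2^{k-1}\ge2^{k-1}$ and $j=\lceil\varepsilon v_k/C\rceil$. Since $\tau_m\to0$, one has $j\le n$ for large $k$. Moreover,

$$w\sqrt{nj/2}\ge\eta m_k\tau_{m_k},\qquad\text{where }\eta=\tfrac w4\sqrt{\varepsilon/C}.$$

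Apply the lower bound to the increment $S_{m_k}-S_{2^{k-1}}$, choosing its sign to agree with that of $S_{2^{k-1}}$. Given the first $2^{k-1}$ trials, the event $A_k=\{|S_{m_k}|\ge\eta m_k\tau_{m_k}\}$ thus has conditional probability at least $e^{-C-\varepsilon v_k}$. It is determined by the first $2^{k+1}$ trials. The sum of these bounds diverges over the even or over the odd $k$. Along that sequence, Lévy's lemma shows that almost surely infinitely many $A_k$ occur. ∎

Write $h_{[k]}=\min\{h_m:2^k\le m<2^{k+1}\}$.

**Theorem 2.** *Fix $r\in(0,1)$. Let the sample be independent and identically distributed, let $K$ satisfy (1), and let $h_m\to0$ be nonrandom. Assume that*

$$\frac{h_{m+1}}{h_m}\to1\quad\text{and, if }r\ne\tfrac12,\quad\int_{\mathbb R}|z|^\beta K(z)\,dz<\infty\ \text{ for some }\beta>0. \tag{16}$$

(A) *The estimator $\hat q_m$ converges in probability under every distribution $\mu$ if and only if $K$ has a tail index $\alpha\in(0,\infty]$ and*

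$$\sqrt m\,T(c/h_m)\to\infty\quad\text{for every }c>0. \tag{17}$$

(B) *It converges almost surely under every distribution $\mu$ if and only if $K$ has a tail index $\alpha\in(0,\infty]$ and*

$$\sum_{k=1}^\infty\exp\big(-2^k\,T(c/h_{[k]})^2\big)<\infty\quad\text{for every }c>0. \tag{18}$$

*In both cases the limit is $q_\alpha$. For a kernel which has a tail index, both equivalences hold without (16).*

*Proof.* **Sufficiency.** By Theorem 1(a), only the case $a<b$ needs attention. Under (17), $\Delta_m/T(d/h_m)\to0$ in probability. Every subsequence therefore contains a further one along which (15) holds. The proof of Theorem 1(b) applies to subsequences, so $\hat q_m\to q_\alpha$ in probability.

Assume (18), and fix $c,\varepsilon>0$. Since $\alpha>0$, there is $\lambda>1$ such that $T(\lambda c/h)^2\le\varepsilon T(c/h)^2$ for small $h$. Thus (18), applied to $\lambda c$, verifies the condition of Lemma 3 for $\tau_m=T(c/h_m)$. This gives (15), and Theorem 1(b) applies.

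**Necessity.** Suppose that $\hat q_m$ converges in probability under every $\mu$. A nonrandom subsequence then converges almost surely. Each $\hat q_m$ is symmetric in $X_1,\dots,X_m$, so by the Hewitt–Savage law the limit is a constant $\theta=\theta(\mu)$. Put $t_m=1/h_m$.

*Step 1: condition (17) holds.* Take $\mu=r\delta_0+(1-r)\delta_{3c}$. By (9) and (12), $\Delta_m>T(ct_m)$ implies $\hat q_m<c$, and $\Delta_m<-T(ct_m)$ implies $\hat q_m>2c$. If $\sqrt m\,T(ct_m)$ were bounded along a subsequence, the central limit theorem would give both events probabilities with positive lower limits along it. Then $\theta\le c$ and $\theta\ge2c$, which is impossible.

For any $\mu$, put $B_m(x)=E\hat F_m(x)-r$. The variance of $\hat F_m(x)$ is at most $1/m$. Hence (17) and Chebyshev's inequality give, for every $x$ and $c>0$,

$$\limsup\frac{B_m(x)}{T(ct_m)}>0\ \Rightarrow\ \theta\le x,\qquad\liminf\frac{B_m(x)}{T(ct_m)}<0\ \Rightarrow\ \theta\ge x. \tag{19}$$

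For $x\in(a,b)$ one has

$$B_m(x)=\int_{[b,\infty)}T((y-x)t_m)\,d\mu(y)-\int_{(-\infty,a]}T((x-y)t_m)\,d\mu(y). \tag{20}$$

*Step 2: $g^*\not\equiv1$.* Suppose the contrary. By Lemma 1(a),

$$\limsup_{m\to\infty}\frac{T(\lambda t_m)}{T(t_m)}=1\quad\text{for every }\lambda>1. \tag{21}$$

First let $r=1/2$. Put $p_0=1/4$, $p_i=3\cdot2^{-i-2}$ for $i\ge1$, and $\eta_j=2^{-j-4}$. The $p_i$ with even indices sum to $1/2$, as do those with odd indices, and

$$\sum_{i=0}^j(-1)^ip_i=(-1)^j\,4\eta_j.$$

Set $y_0=y_1=2$ and $m_0=0$. For $j\ge1$, given $y_j$, use (17) and (21) to choose $m_j>m_{j-1}$ such that, with $t=t_{m_j}$,

$$T((y_j+1)t)\ge(1-\eta_j)T(t),\qquad\sqrt{m_j}\,T(t)\ge j/\eta_j.$$

Then choose $y_{j+1}\ge y_j$ such that $T((y_{j+1}-1)t)\le\eta_jT(t)$.

Let $\mu=\sum_ip_i\delta_{(-1)^iy_i}$. Its interval of medians is $[-2,2]$. For $x=\pm1$ and $t=t_{m_j}$, formula (20) reads

$$\frac{B_{m_j}(x)}{T(t)}=\sum_{i\ge0}(-1)^ip_i\,\frac{T((y_i-(-1)^ix)t)}{T(t)}.$$

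The quotients on the right lie in $[1-\eta_j,1]$ for $i\le j$, and in $[0,\eta_j]$ for $i>j$. The sum thus differs from $(-1)^j4\eta_j$ by at most $\eta_j$. By Chebyshev's inequality, $\hat F_{m_j}(x)-1/2$ has the sign $(-1)^j$ with probability at least $1-j^{-2}$. Even $j$ and $x=-1$ give $\theta\le-1$, whereas odd $j$ and $x=1$ give $\theta\ge1$. This is a contradiction.

Now let $r\ne1/2$. Reflecting the sample, one may assume that $r<1/2$. By (16), $T(t)=O(t^{-\beta})$. This forces $g_*(\lambda)\le\lambda^{-\beta}$, since otherwise $T(\lambda^nt)\ge\gamma^nT(t)$ for some $t>0$, some $\gamma>\lambda^{-\beta}$ and all $n$. Lemma 1(a), applied to $2t_m$, therefore provides $\Lambda>1$ with

$$\liminf T(2\Lambda t_m)/T(2t_m)<r/2.$$

Take $\mu=r\delta_0+\frac r2\delta_4+(1-\frac{3r}2)\delta_{2+2\Lambda}$. By (20),

$$\frac{B_m(1)}{T(t_m)}\ge-r+(1-r)\frac{T((1+2\Lambda)t_m)}{T(t_m)},\qquad\frac{B_m(2)}{T(2t_m)}\le-\frac r2+\frac{T(2\Lambda t_m)}{T(2t_m)}.$$

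By (21), the first expression has upper limit at least $1-2r>0$. The second has a negative lower limit. Thus (19) gives $\theta\le1$ and $\theta\ge2$, again a contradiction.

*Step 3: $K$ has a tail index.* By Step 2 and Lemma 1(b), it suffices to rule out the existence of $1<\lambda_1<\lambda_2$ and $\rho$ with

$$g_*(\lambda_1)<\rho<g^*(\lambda_2).$$

Such a $\rho$ belongs to $(0,1)$. Using the first claim of Lemma 1(b), choose $M>1$ so that

$$g^*(M)<w\min\{\rho-g_*(\lambda_1),\,g^*(\lambda_2)-\rho\}.$$

Consider the distribution

$$\mu=(r-\rho w)\delta_{-M}+\rho w\,\delta_0+w\,\delta_1+(1-r-w)\delta_{1+M},$$

for which $[a,b]=[0,1]$. For $\lambda\in(\lambda_1,\lambda_2)$ and $x=1/(1+\lambda)$, formula (20) gives

$$\left|\frac{B_m(x)}{T(xt_m)}-w\Big(\frac{T(\lambda xt_m)}{T(xt_m)}-\rho\Big)\right|\le\frac{T(Mt_m)}{T(t_m)}.$$

By Lemma 1(a), applied to $xt_m$, the sequence $B_m(x)/T(xt_m)$ has a negative lower limit and a positive upper limit. Hence $\theta=1/(1+\lambda)$ by (19). This cannot hold for every $\lambda\in(\lambda_1,\lambda_2)$, since $\mu$ does not depend on $\lambda$. Part (A) is proved.

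*Step 4: almost sure convergence implies (18).* If $\hat q_m$ converges almost surely under every $\mu$, then by (A) the kernel has a tail index $\alpha$ and the limit is $q_\alpha$. For $\mu=r\delta_0+(1-r)\delta_{3c}$ one has $a<q_\alpha<b$ and $c<d$. Theorem 1(c) gives $\Delta_m/T(c/h_m)\to0$ almost surely, and Lemma 3 yields (18).

Assumption (16) was used only in Steps 2 and 3, which proves the last assertion. ∎

For Student's kernel with $\nu$ degrees of freedom and $h_m=m^{-\gamma}$, $\gamma>0$, each of (17) and (18) is equivalent to $\nu\gamma<1/2$. For the logistic kernel each is equivalent to $h_m\log m\to\infty$, and for the normal kernel to $h_m^2\log m\to\infty$. The two conditions differ in general: the Cauchy kernel with $h_m=(m^{-1}\log\log m)^{1/2}$ satisfies (17) but not (18).

### 2.5. Kernels with rapidly varying tails

When $\alpha=\infty$, the estimator can be described whether or not it converges. Put $T^{-1}(0)=\infty$.

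**Theorem 3.** *Let $\{X_i\}$ be empirically ergodic with $a<b$, and let the sample avoid the gap. If $K$ has infinite tail index and $h_m\to0$ almost surely, then with probability 1*

$$\hat q_m=\frac{a+b}2-\operatorname{sgn}(\Delta_m)\,(d-u_m)+o(1),\qquad u_m=\min\{d,\ h_mT^{-1}(|\Delta_m|)\}. \tag{22}$$

*Proof.* Fix a realization which satisfies (5) and has no points in $(a,b)$. Since $\Delta_m\to0$, eventually $u_m\in(0,d]$. By compactness and symmetry, it suffices to consider a subsequence with $\Delta_m\ge0$ and $u_m\to u\in[0,d]$, and to prove that $\hat q_m\to a+u$ along it. Formulas (9) and (12) will be used.

If $a<x<a+u$, choose $s\in(x-a,u)$. Eventually $\Delta_m<T(s/h_m)$. Also $R_m(x)\le T(s/h_m)$, because $b-x>d>s$. By Lemma 2(b) both terms are $o(L_m(x))$, so eventually $\hat F_m(x)<r$.

Let $a+u<x<b$. If $u<d$, then eventually $\Delta_m>T((x-a)/h_m)\ge L_m(x)$. If $u=d$, then $x-a>b-x$, and Lemma 2(b) gives $L_m(x)=o(R_m(x))$. In either case, eventually $\hat F_m(x)>r$. Together with Theorem 1(a), this proves the claim. ∎

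**Corollary 1.** *Let the sample be independent and identically distributed with $a<b$, let $K$ be the kernel (4), and let $h_m\to0$ almost surely. Suppose that either $h_m$ is nonrandom and $\ell=\liminf h_m\log m$, or $h_m\log m$ tends almost surely to a constant $\ell\in[0,\infty]$. Then with probability 1*

$$\liminf\hat q_m=a+\min\{d,\ell/2\},\qquad\limsup\hat q_m=b-\min\{d,\ell/2\}. \tag{23}$$

*In particular, $\hat q_m$ converges almost surely if and only if $\ell\ge b-a$.*

*Proof.* Here $T^{-1}(p)=\log(1/p-1)$. By Hoeffding's inequality and the Borel–Cantelli lemma, almost surely

$$|\Delta_m|<\varepsilon_m:=\sqrt{\frac{\log m}m}\quad\text{for all large }m. \tag{24}$$

Hence $\liminf u_m\ge\min\{d,\ell/2\}$. Choose a nonrandom subsequence along which $h_m\log m\to\ell$. By the central limit theorem and Fatou's lemma, the event $\Delta_m\ge m^{-1/2}$ occurs infinitely often along it with positive probability. By the Hewitt–Savage law, this probability is 1. The same holds for $\Delta_m\le-m^{-1/2}$. At these indices $u_m\le\min\{d,\frac12h_m\log m\}$, so (22) gives (23). ∎

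The rule proposed in [10, formula (47)] takes $h_m$ proportional to $m^{-1/5}$ times the sample standard deviation. If the variance is finite, then $\ell=0$. With this rule and the kernel (4), and without the local modification also described in [10], the estimator therefore oscillates between $a$ and $b$.

## 3. An algorithm for numerical computations

From now on the sample is independent and identically distributed. With a nonrandom smoothing parameter, the conditions of Theorem 2 are incompatible with the rate $m^{-1/2}$ holding for all smooth densities.

**Lemma 4.** *Let $K$ have a tail index, and let the nonrandom sequence $h_m\to0$ satisfy (17). Then there is a bounded, positive, infinitely differentiable density, with quantile $q$ of order $r$, for which $\sqrt m(\hat q_m-q)$ is not bounded in probability.*

*Proof.* Put $p=(1-r)/2$. Let $f_0$ be a normal density with $(1-p)\int_{-\infty}^0f_0=r$, and let $\varphi$ be a smooth density supported in $[0,1]$. Both densities

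$$f_1(x)=(1-p)f_0(x)+p\varphi(x),\qquad f_2(x)=(1-p)f_0(x)+p\varphi(x-2)$$

have $q=0$. The corresponding values of $B_m(0)=E\hat F_m(0)-r$ differ by at least $p\,(T(1/h_m)-T(2/h_m))$. By (3) and (17), for one of the two densities $\sqrt m\,|B_m(0)|\to\infty$ along a subsequence.

The functions $B_m$ have a common Lipschitz constant, and $\hat F_m(x)$ has variance at most $1/m$. For each $A>0$, both numbers $\hat F_m(\pm A/\sqrt m)-r$ therefore have the sign of $B_m(0)$ with probability tending to 1 along that subsequence. On this event $\sqrt m\,|\hat q_m|>A$. ∎

This difficulty disappears if the threshold of Corollary 1 is estimated from the sample. The device of estimating $a$ and $b$ by order statistics of slightly shifted rank is due to Feldman and Tucker [3]. Smoothing parameters adapted to the sample were used for another distribution-free purpose by Zieliński [14].

Let $Q_m(p)=\min\{x:F_m(x)\ge p\}$, and let $m\ge2$ be so large that $\varepsilon_m$, defined in (24), is less than $\min\{r,1-r\}$. The procedure is as follows.

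1. Calculate
$$h_m=\frac{Q_m(r+\varepsilon_m)-Q_m(r-\varepsilon_m)}{\log m}. \tag{25}$$
2. If $h_m=0$, put $\hat q_m=Q_m(r)$.
3. If $h_m>0$, solve (14) with the kernel (4), for example by bisection. The solution lies between $\min_{i\le m}X_i+h_m\log\frac r{1-r}$ and $\max_{i\le m}X_i+h_m\log\frac r{1-r}$.

**Theorem 4.** *Let the sample be independent and identically distributed, and let $\hat q_m$ be given by the above procedure.*

(a) *For every distribution and every $r\in(0,1)$, $\hat q_m\to(a+b)/2$ almost surely.*

(b) *If $F(q)=r$ and $F$ has a finite derivative $f>0$ at $q$, then $\sqrt m(\hat q_m-q)$ converges in distribution to $N(0,\,r(1-r)/f^2)$.*

*Proof.* For $h_m=0$, define $\hat F_m=F_m$, in agreement with the integral in (6). In all cases $\hat q_m\le x$ is equivalent to $\hat F_m(x)\ge r$, and the proof of Theorem 1(a) remains valid.

(a) Since $\varepsilon_m\to0$, the lower and upper limits of $Q_m(r\pm\varepsilon_m)$ lie in $[a,b]$ almost surely. Hence $h_m\to0$, which settles the case $a=b$. If $a<b$, then $F_m=r+\Delta_m$ on $[a,b)$. By (24), eventually $Q_m(r-\varepsilon_m)\le a$ and $Q_m(r+\varepsilon_m)\ge b$. Thus $h_m\log m\to b-a$ almost surely, and Corollary 1 applies.

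(b) Put $G_m=\sqrt m(F_m-F)$. By Donsker's theorem $\sup|G_m|$ is bounded in probability, so $\sup|F_m-F|\le\varepsilon_m$ with probability tending to 1. For large $m$,

$$F(q-3\varepsilon_m/f)<r-2\varepsilon_m,\qquad F(q+3\varepsilon_m/f)>r+2\varepsilon_m.$$

Consequently $\sqrt m\,h_m\le6/(f\sqrt{\log m})$ with probability tending to 1.

Fix $t$ and put $x_m=q+t/\sqrt m$. By (6),

$$\sqrt m(\hat F_m(x_m)-r)=\int\sqrt m\,\big(F(x_m-h_mz)-r\big)K(z)\,dz+\int G_m(x_m-h_mz)K(z)\,dz.$$

Since $F$ is bounded and differentiable at $q$, one has $|F(y)-r|\le C|y-q|$ for some $C$ and all $y$. When $\sqrt m\,h_m\le1$, the first integrand is therefore dominated by the integrable function $C(|t|+|z|)K(z)$. As $\sqrt m\,h_m\to0$ in probability, the first integral tends to $ft$ in probability.

For each $\eta>0$, the second integral differs from $G_m(q)$ by at most

$$\sup_{|y-q|\le\eta}|G_m(y)-G_m(q)|+2\sup|G_m|\int_{\{z:\,|x_m-h_mz-q|>\eta\}}K(z)\,dz.$$

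The last term tends to zero in probability. The first becomes arbitrarily small in probability as $m\to\infty$ and then $\eta\to0$, by Donsker's theorem and the continuity of $F$ at $q$. Thus

$$\sqrt m(\hat F_m(x_m)-r)=ft+G_m(q)+o_P(1).$$

With $\Phi$ the standard normal distribution function, it follows that

$$P\big(\sqrt m(\hat q_m-q)\le t\big)=P\big(\hat F_m(x_m)\ge r\big)\to\Phi\Big(\frac{ft}{\sqrt{r(1-r)}}\Big).\qquad∎$$

Formulas (4), (14) and (25) thus define a kernel estimator which requires no knowledge of whether the quantile is unique. Under the assumption of Theorem 4(b), it has the same limit distribution as the sample quantile.

## References

1. P. M. Aronow, D. K. K. Lee, *A note on breaking ties among sample medians*, arXiv:1807.03462.
2. J. E. Chacón, A. Rodríguez-Casal, *A note on the universal consistency of the kernel distribution function estimator*, Statist. Probab. Lett. 80 (2010), 1414–1419.
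3. D. Feldman, H. G. Tucker, *Estimation of non-unique quantiles*, Ann. Math. Statist. 37 (1966), 451–457.
4. W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., Wiley, 1971.
5. M. Hansmann, M. Kohler, *Estimation of quantiles from data with additional measurement errors*, Statist. Sinica 27 (2017), 1661–1673.
6. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.
7. R. Hosseini, *Divergence of sample quantiles*, arXiv:1005.2781.
8. D. Jackson, *Note on the median of a set of numbers*, Bull. Amer. Math. Soc. 27 (1921), 160–164.
9. O. Kallenberg, *Foundations of Modern Probability*, 2nd ed., Springer, 2002.
10. P. Kulczycki, A. L. Dawidowicz, *Kernel estimator of quantile*, Univ. Iagel. Acta Math. 37 (1999), 325–336.
11. D. M. Mason, J. W. H. Swanepoel, *Uniform in bandwidth limit laws for kernel distribution function estimators*, IMS Collections 9 (2013), 241–253.
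12. E. A. Nadaraya, *Some new estimates for distribution functions*, Theory Probab. Appl. 9 (1964), 497–500.
13. S. S. Ralescu, S. Sun, *Necessary and sufficient conditions for the asymptotic normality of perturbed sample quantiles*, J. Statist. Plann. Inference 35 (1993), 55–64.
14. R. Zieliński, *Kernel estimators and the Dvoretzky–Kiefer–Wolfowitz inequality*, Appl. Math. (Warsaw) 34 (2007), 401–404.
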